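# Sylvester's Sequence Counts the Code Table Classes Needed by $k$-Bit Delay Decodable Codes for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-bit delay decodable code-tuple is a binary lossless source code that switches among finitely many code tables and is decoded with a look-ahead of $k$ bits. Hashimoto and Iwata showed that, for i.i.d. sources, a fixed list of about $2\cdot 1.3458^{2^k}$ classes of tables suffices to build an optimal code-tuple. For every $k\ge2$, we shorten this list to $t_k=2(S_{k-1}-1)^2$ classes, where $S_1,S_2,\ldots=2,3,7,43,\ldots$ is Sylvester's sequence. This lowers the base from $1.3458$ to $1.2641$. The new list suffices for every i.i.d. source, and more generally for every finite-order Markov source with positive transition probabilities. For Markov sources it is exactly optimal: we construct a two-letter source whose optimal code-tuples need $t_k$ classes. For $k=3$, we prove that no list shorter than $t_3=8$ suffices even for all i.i.d. sources. Tightness for i.i.d. sources with $k\ge4$ remains open.

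## I. Introduction

A Huffman code [1] is optimal when the encoder has a single code table. A smaller average codeword length is possible when the encoder may switch tables and the decoder may look $k$ bits ahead. Hashimoto and Iwata [2], [3] formalized such codes as $k$-bit delay decodable code-tuples.

The role of a table is determined by the set of $k$-bit strings with which the output can begin when that table is used. There are $2^{2^k}$ such sets. It is shown in [4] that sets related by an automorphism of the binary tree can share one table. This leaves $a_k$ classes, where $a_0=2$ and $a_k=a_{k-1}(a_{k-1}+1)/2$. Discarding the sets that force the first bit leaves $a'_k=a_k-a_{k-1}$ classes. As noted in [4], this is not always best possible: $a'_2=3$, whereas two tables suffice for $k=2$ [5].

This paper asks how short the list of classes can be made. We answer the question for every $k\ge 2$ when the list has to serve Markov sources, and for $k=3$ when it has to serve only i.i.d. sources.

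### A. Contributions and Organization

All Markov sources below have finite order and positive transition probabilities. Our results, for $k\ge2$, are the following.

- We single out the *normal branching* classes and express their number $t_k$ through Sylvester's sequence (Theorem 1 and Table I).
- These classes suffice for every Markov source (Theorem 2). In particular, the bound of [4] for i.i.d. sources improves from $a'_k$ to $t_k$.
- A single Markov source with two letters needs $t_k$ classes (Theorem 3).
- For $k=3$, a list that serves all i.i.d. sources must have at least $t_3=8$ classes (Theorem 4).

**Table I.** The bounds of [4] and the number $t_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $a_k$ | 6 | 21 | 231 | 26796 | 359026206 |
| $a'_k$ | 3 | 15 | 210 | 26565 | 358999410 |
| $t_k$ | 2 | 8 | 72 | 3528 | 6523272 |

Section II sets up the model, Section III presents the results, and Section IV states what remains open. Most proofs, and a list of notation, are in the Appendix.

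### B. Related Work

The closest work is [4], from which we take the equivalence relation and the method of counting classes by unordered pairs. For $k=2$ and i.i.d. sources, our two classes are those of the AIFV codes of [6], whose optimality is proved in [5]. We also use two earlier ideas on code-tuples: shifting forced bits into the preceding codeword [2], and the absence of unused branches in an optimal code [3, Theorem 2]. We prove the versions that we need.

Sugiura et al. [7], [8] describe codes with bounded delay by *modes* and their probability intervals. Our labellings are essentially their modes. Code construction is treated as the optimization of a Markov chain in [8], [9], and our use of discount factors tending to one follows Blackwell [10].

## II. Preliminaries

Fix $k\ge2$, the coding alphabet $\mathcal C=\{0,1\}$, and a finite source alphabet $\mathcal S$ with $|\mathcal S|\ge2$. The empty string is $\lambda$, and $v\preceq w$ means that $v$ is a prefix of $w$.

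For $A\subseteq\mathcal C^j$, let $A^{\mathrm c}=\mathcal C^j\setminus A$ and $A_v=\{c: vc\in A\}\subseteq\mathcal C^{j-|v|}$. The set $A$ is *full* if $A=\mathcal C^j$, and *branching* if $A_0$ and $A_1$ are both non-empty. We write $A\sim B$ if an automorphism of the rooted binary tree of depth $j$ maps $A$ onto $B$. For $j=k$ this is the relation $\sim_k$ of [4]. A *class* is an equivalence class of $\sim$.

### A. Tiles

The *cylinder* $I(w)$, of *depth* $|w|$, consists of the sequences in $\mathcal C^\infty$ that begin with $w$. We put $I(A)=\bigcup_{w\in A}I(w)$. The uniform measure on $\mathcal C^\infty$ is $\nu$. Cylinders of depth $1$ are *halves*, and cylinders of depth $k$ are *cells*.

**Definition 1.** A *tile* is a set $T=I(wB)$ with $w\in\mathcal C^*$ and $\emptyset\ne B\subseteq\mathcal C^k$. Its *root* $\mathrm{rt}(T)$ is the longest common prefix of its points. There is a unique branching set $B'\subseteq\mathcal C^k$ with $T=I(\mathrm{rt}(T)B')$, called the *shape* of $T$. The shape of a non-empty $A\subseteq\mathcal C^k$ is that of $I(A)$.

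Equivalent sets have equivalent shapes. The measure of a tile limits how far it can spread.

**Lemma 1.** Let $j\ge0$, and let $T$ be a tile whose measure is an odd multiple of $2^{-j-k}$.

(i) $T$ lies in a cylinder of depth $j$.

(ii) So does every tile $T'\supseteq T$ with $\nu(T')=\nu(T)+2^{-j-k}$.

### B. Code-Tuples

A *code-tuple* $F$ has a finite index set $[F]$ and mappings $f_i:\mathcal S\to\mathcal C^*$ and $\tau_i:\mathcal S\to[F]$ for $i\in[F]$. At index $i$, the encoder reads $s$, outputs $f_i(s)$, and moves to $\tau_i(s)$. The output and the final index on input $x\in\mathcal S^*$ are $f_i^*(x)$ and $\tau_i^*(x)$. Let
$$P_i=\{c\in\mathcal C^k: c\preceq f_i^*(x)\text{ for some }x\in\mathcal S^*\}.$$

**Definition 2.** The set $\mathscr F_k$ consists of the code-tuples such that, for every $i$, the set $P_i$ is non-empty and the tiles $I(f_i(s)P_{\tau_i(s)})$, $s\in\mathcal S$, are pairwise disjoint.

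By [4, Lemmas 2 and 3], these are exactly the extendable $k$-bit delay decodable code-tuples of [3], [4].

**Definition 3.** A *labelling* of $F$ assigns a non-empty set $A(i)\subseteq\mathcal C^k$ to each index, so that for every $i$ the tiles $I(f_i(s)A(\tau_i(s)))$, $s\in\mathcal S$, are pairwise disjoint subsets of $I(A(i))$.

For $F\in\mathscr F_k$, the sets $P_i$ form a labelling. A *tile tree* is a family of tiles $(T_x)_{x\in\mathcal S^*}$ in which the $T_{xs}$, $s\in\mathcal S$, are pairwise disjoint subsets of $T_x$. A labelled code-tuple *generates* from each index $i$ the tile tree
$$T_x=I\big(f_i^*(x)A(\tau_i^*(x))\big).\tag{1}$$

**Lemma 2.** Let $F$ have a labelling $A(\cdot)$.

(i) We have $|f_i^*(x)|\to\infty$ as $|x|\to\infty$. Moreover, $P_i\subseteq A(i)$ for all $i$, and $F\in\mathscr F_k$.

(ii) Put $\rho_i=\mathrm{rt}(I(A(i)))$. The equations $\rho_if'_i(s)=f_i(s)\rho_{\tau_i(s)}$ define a code-tuple $(f',\tau)$ that is labelled by the shapes of the sets $A(i)$.

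### C. Average Codeword Length

A *Markov source* of order $r\ge0$ is given by probabilities $\mu(s|z)>0$ for $s\in\mathcal S$ and *contexts* $z\in\mathcal S^r$. The case $r=0$ is an i.i.d. source. We write $z\cdot s$ for the next context, $\mu(x|z)$ for the conditional probability of a string, and $H$ for the entropy rate in bits.

During encoding, the pairs $(z,i)$ form a finite Markov chain. A recurrent class with stationary distribution $\pi$ has average codeword length $\sum_{z,i,s}\pi(z,i)\mu(s|z)|f_i(s)|$. Let $L(F)$ be the least of these averages. For i.i.d. sources and regular code-tuples, this is the definition in [4]. The change in Lemma 2 (ii) preserves $L(F)$, because the terms $|\rho_i|$ cancel under $\pi$.

**Lemma 3.** For a labelled code-tuple, put $q_i(s)=2^{-|f_i(s)|}|A(\tau_i(s))|/|A(i)|$. The average codeword length of a recurrent class is
$$H+\sum_{z,i}\pi(z,i)\sum_s\mu(s|z)\log_2\frac{\mu(s|z)}{q_i(s)}.$$
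It is at least $H$, with equality if and only if $q_i=\mu(\cdot|z)$ throughout the recurrent class.

Lemmas 1–3 are proved in Appendix A.

**Definition 4.** A code-tuple is *optimal* if it minimizes $L$ over $\mathscr F_k$. A *list* is a set of classes of subsets of $\mathcal C^k$. It is *sufficient* for a source if some optimal code-tuple has a labelling that uses only classes in the list.

A reduced-code-tuple (RCT) of [4] stores one table for each class in its domain. The RCTs used there for coding expand to code-tuples labelled by members of those classes. Lower bounds on sufficient lists therefore apply to RCTs as well.

## III. Main Results

We first explain the idea for $k=2$. Suppose that one source string owns the branches $\{00,10\}$ below some node, and that other strings own $\{01,11\}$. Exchanging the branches $01$ and $10$ gives each side a whole subtree. This exchange is not a tree automorphism, but it only brings the branches of each side closer together, so it does no harm.

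The same exchange is available whenever the two subtrees of a node carry complementary patterns. We show that all such nodes can be avoided at once. We then show that, for Markov sources, none of the remaining branching classes can be avoided.

### A. Normal Sets

**Definition 5.** Let $A\subseteq\mathcal C^j$. A string $v$ with $|v|<j$ is *complementary in $A$* if $A_{v0}$ and $A_{v1}$ are both non-empty and $A_{v1}\sim(A_{v0})^{\mathrm c}$. The set $A$ is *normal* if no string is complementary in it.

Normality depends only on the class of $A$, and the complement of a normal set is normal.

**Example 1.** The *profile* of a branching set $A$ is the unordered pair $(|A_0|,|A_1|)$. For $k=3$ there are eight normal branching classes, one for each of the profiles
$$(4,4),\ (3,4),\ (2,4),\ (1,4),\ (1,1),\ (1,2),\ (2,3),\ (3,3).\tag{2}$$
In these classes, a part with two elements consists of two siblings.

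Sylvester's sequence is defined by $S_1=2$ and $S_{j+1}=S_j^2-S_j+1$.

**Theorem 1.** The number of normal branching classes of subsets of $\mathcal C^k$ is $t_k=2(S_{k-1}-1)^2$.

The proof is in Appendix B. It is known that $S_j=\lfloor E^{2^j}+1/2\rfloor$ with $E=1.26408\ldots$ [11]. Hence $t_k=(2+o(1))E^{2^k}$.

### B. Sufficiency of the Normal Classes

**Theorem 2.** Every Markov source has an optimal code-tuple in which every set $P_i$ is normal and branching. For an i.i.d. source, this code-tuple can be taken to be irreducible.

An exchange that repairs one tile also alters the tiles above and below it, and may create new complementary strings there. The proof in Appendix C controls all these changes with a quantity that is invariant under complementation.

The construction in the proof of [4, Theorem 2 (i)] converts a code-tuple into an RCT without increasing the average codeword length, and it uses only the classes of the sets $P_i$. We therefore obtain the following.

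**Corollary 1.** Every i.i.d. source has a $k$-bit delay optimal RCT with at most $t_k$ code tables.

### C. A Source That Needs All the Normal Classes

By Lemma 3, a code that attains the entropy rate must give its tiles prescribed relative measures. We prescribe measures that determine a shape.

**Definition 6.** A *test* is a family of tiles $(G_x)$, indexed by the vertices of a finite binary tree in $\{\mathtt a,\mathtt b\}^*$, such that

- $G_\lambda=\mathcal C^\infty$;
- at each internal vertex, $G_x$ is the disjoint union of $G_{x\mathtt a}$ and $G_{x\mathtt b}$;
- at each leaf, $G_x$ is a cylinder.

A *realization* of the test is a family of tiles $(T_x)$ on the same tree that has the second property and satisfies $\nu(T_x)=\nu(T_\lambda)\nu(G_x)$ for all $x$.

Lemma 1 lets a test force certain cells to stay close together. It does not directly force cells to stay apart. We get around this by testing a set and its complement together, and by comparing the following weights.

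For $Y\subseteq\mathcal C^k$, give a string $v$ the weight $0$ if $Y_v$ is empty, $2$ if $Y_v$ is full, and $1$ otherwise. For $0\le j\le k$, let $g_j(Y)$ be the total weight of $\mathcal C^j$. Then
$$g_j(Y)+g_j(Y^{\mathrm c})=2^{j+1}.\tag{3}$$
A bijection $\varphi:Y\to Y'$ between subsets of $\mathcal C^k$ *respects depth $j$* if strings that agree in their first $j$ bits have images that agree in their first $j$ bits.

**Lemma 4.** Let $\varphi:Y\to Y'$ be a bijection.

(i) If $\varphi$ respects depth $j$, then $g_j(Y')\le g_j(Y)$.

(ii) If $Y$ is normal, $\varphi$ respects every depth, and $g_j(Y')\ge g_j(Y)$ for all $j$, then $Y'\sim Y$.

**Lemma 5.** For every normal branching $B\subseteq\mathcal C^k$, there is a test such that each of its realizations contains a tile whose shape is equivalent to $B$.

These lemmas are proved in Appendices D and E.

**Theorem 3.** For every $k\ge2$ there is a Markov source on two letters with the following property. In every labelling of every optimal code-tuple, each normal branching class occurs among the shapes of the labels. Consequently, the shortest list that is sufficient for all Markov sources has exactly $t_k$ classes.

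*Proof.* Split $\mathcal C^\infty$ into $t_k$ cylinders by repeated bisection. In each cylinder place a copy of a test from Lemma 5, one for each normal branching class. This gives a test $(G_x)$ whose realizations contain shapes from all $t_k$ classes. Let $h$ be at least the height of its tree.

Call a context $z\in\{\mathtt a,\mathtt b\}^{2h}$ *active at $x$* if $x$ is an internal vertex and $z$ ends with $\mathtt a^h\mathtt b\,x$. Two occurrences of $\mathtt a^h\mathtt b$ cannot overlap, and $|x|<h$, so $x$ is unique. Define
$$\mu(s|z)=\begin{cases}\nu(G_{xs})/\nu(G_x)&\text{if $z$ is active at $x$,}\\ 1/2&\text{if $z$ is inactive.}\end{cases}$$
If $z$ is active at $x$, then $z\cdot s$ is active at $xs$ when $xs$ is internal, and inactive when $xs$ is a leaf. If $z$ is inactive, then $z\cdot s$ is inactive or active at $\lambda$.

We first show that the entropy rate is attained. Use the contexts as indices, with $\tau_z(s)=z\cdot s$. Label an inactive context by $\mathcal C^k$, and give it the codewords $0$ and $1$. Label a context that is active at $x$ by the shape of $G_x$, and define its codewords by $\mathrm{rt}(G_x)f_z(s)=\mathrm{rt}(G_{xs})$. The leaves and $G_\lambda$ have shape $\mathcal C^k$, so this is a labelling. Since $q_z=\mu(\cdot|z)$, Lemmas 2 and 3 show that the optimal length is $H$.

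Now take any optimal code-tuple with any labelling, and a recurrent class of average length $H$. Every context occurs in this class, because all transition probabilities are positive. Choose a pair $(z,i)$ in it with $z$ active at $\lambda$, and consider the tiles (1). Lemma 3 gives
$$\nu(T_{xs})/\nu(T_x)=\nu(G_{xs})/\nu(G_x)$$
at every internal vertex $x$. In particular, the two children fill $T_x$. These tiles thus realize the test, and their shapes are shapes of labels.

Equivalent labels have equivalent shapes, so the labels lie in at least $t_k$ classes. Theorem 2 gives the matching upper bound. ∎

**Remark 1.** As $h\to\infty$, the probability of an active context tends to zero. The source can therefore be taken to toss a fair coin at all but an arbitrarily small fraction of times.

### D. I.I.D. Sources with Three Bits of Delay

An i.i.d. source cannot prescribe different proportions in different tiles, so it needs another argument. We specify only some of the probabilities, and distribute the remaining probability over many very small symbols.

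Let $p=(p_1,\ldots,p_N)$ be positive numbers with $\theta:=1-\sum_sp_s>0$. A *partial packing* of a branching set $A$ consists of disjoint tiles $T_1,\ldots,T_N\subseteq I(A)$ that do not cover $I(A)$. Write $B^{(s)}$ for the shape of $T_s$, and put $q_s=\nu(T_s)/\nu(I(A))$ and $q_0=1-\sum_{s\ge1}q_s$. With $\psi(y)=y-1-\ln y\ge0$, the *divergence* of the packing is
$$d=\theta\ln\frac\theta{q_0}+\sum_{s=1}^Np_s\ln\frac{p_s}{q_s}=\theta\,\psi\Big(\frac{q_0}\theta\Big)+\sum_{s=1}^Np_s\,\psi\Big(\frac{q_s}{p_s}\Big).\tag{4}$$
For a non-empty family $\mathscr A$ of branching sets, define $e_{\mathscr A}:\mathscr A\to[0,\infty)$ by
$$e_{\mathscr A}(A)=\inf\Big\{d+\sum_{s=1}^Np_s\,e_{\mathscr A}(B^{(s)})\Big\},\tag{5}$$
where the infimum is over the partial packings of $A$ with all shapes in $\mathscr A$. The right-hand side is a monotone contraction with factor $1-\theta$, so (5) has a unique solution. Let $\mathscr B$ be the family of all branching subsets of $\mathcal C^k$.

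**Lemma 6.** If $\min e_{\mathscr A}>\min e_{\mathscr B}$ for some $p$, then some i.i.d. source has no optimal code-tuple labelled by sets in $\mathscr A$.

**Theorem 4.** For $k=3$, the shortest list that is sufficient for all i.i.d. sources has exactly eight classes.

The proofs are in Appendices F and G. Theorem 4 uses several sources. It does not assert that one i.i.d. source needs all eight classes.

## IV. Conclusion

Excluding complementary subtrees reduces the list of [4] from $a'_k$ to $t_k=2(S_{k-1}-1)^2$ classes. For Markov sources, no further reduction is possible for any $k\ge2$. For i.i.d. sources, the shortest sufficient list for $k=3$ has eight classes, against the earlier bound of fifteen.

We have not determined the shortest list for i.i.d. sources when $k\ge4$. By Theorem 3 and Remark 1, any argument that improves on $t_k$ must fail for some source that is a fair coin almost all the time.

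## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* A tile that lies in no cylinder of depth $j$ has a root shorter than $j$, so it is a union of cylinders of depth $j+k-1$. Its intersection with any cylinder of depth $j$ then has a measure that is an even multiple of $2^{-j-k}$. This proves (i).

For (ii), let $Q\supseteq T$ be a cylinder of depth $j$, and suppose $T'\not\subseteq Q$. The same observation gives $\nu(T'\cap Q)\ge\nu(T)+2^{-j-k}=\nu(T')$. This is impossible, since $T'\setminus Q$ has positive measure. ∎

*Proof of Lemma 2.* The tiles of a tile tree are pairwise distinct, because $|\mathcal S|\ge2$. Only finitely many tiles $I(wB)$ have $|w|$ below a given bound. Hence $|f_i^*(x)|\to\infty$, and $P_i\ne\emptyset$. If $|f_i^*(x)|\ge k$, then $T_x\subseteq I(A(i))$ shows that the first $k$ bits of $f_i^*(x)$ belong to $A(i)$. So $P_i\subseteq A(i)$, and the disjointness in Definition 2 follows from that in Definition 3.

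For (ii), the tile $I(f_i(s)A(\tau_i(s)))$ has root $f_i(s)\rho_{\tau_i(s)}$ and lies in $I(A(i))$. Its root therefore extends $\rho_i$. Deleting the prefix $\rho_i$ from these tiles gives the claimed labelling. ∎

*Proof of Lemma 3.* We have $|f_i(s)|=-\log_2q_i(s)+\log_2|A(\tau_i(s))|-\log_2|A(i)|$. The last two terms cancel under $\pi$, and the marginal of $\pi$ on contexts is the stationary law of the source. This gives the formula. Definition 3 gives $\sum_sq_i(s)\le1$, so the rest follows from Gibbs' inequality. ∎

### B. Proof of Theorem 1

Let $b_j$ be the number of normal classes of subsets of $\mathcal C^j$, so that $b_1=3$. As in [4], a class of depth $j+1$ is an unordered pair $\{X,Y\}$ of classes of depth $j$, possibly equal. It is normal exactly when $X$ and $Y$ are normal and the pair is not $\{X,X^{\mathrm c}\}$ with $X$ neither empty nor full.

We claim that at each depth $j\ge1$, the only normal class equal to its complement is $\{\text{empty},\text{full}\}$. This is clear for $j=1$. For the induction step, let $\{X,Y\}=\{X^{\mathrm c},Y^{\mathrm c}\}$ be normal. Then either $Y=X^{\mathrm c}$, or both $X$ and $Y$ equal their complements. In the second case $X=Y$ by induction, so again $Y=X^{\mathrm c}$. Normality now gives the claim.

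Complementation thus has $(b_j+1)/2$ orbits on the normal classes of depth $j$. All but one of them are excluded pairs, so
$$b_{j+1}=\frac{b_j(b_j+1)}2-\frac{b_j-1}2=\frac{b_j^2+1}2.$$
By induction $b_j=2S_j-1$. The non-branching normal classes of depth $k$ are the $b_{k-1}$ pairs with an empty member. Therefore $t_k=b_k-b_{k-1}=2(S_{k-1}-1)^2$. ∎

### C. Proof of Theorem 2

For a finite union of cylinders $Y$, let $m_j(Y)$ count the cylinders of depth $j$ that meet both $Y$ and its complement. For a tile $T$, put
$$m(T)=\sum_{j\ge|\mathrm{rt}(T)|}m_j(T),\qquad W(T)=m(T)-\log_2\nu(T).$$
The sum is finite, and $W(I(wB))=|w|+W(I(B))$. For $0<\beta<1$, the *cost* of a tile tree in context $z$ is
$$J_\beta=(1-\beta)\sum_{x\in\mathcal S^*}\beta^{|x|}\mu(x|z)\,W(T_x).$$

**Step 1: Choice of an optimal code-tuple.** For branching $A$, let $V_\beta(z,A)$ be the infimum of the cost over tile trees with $T_\lambda=I(A)$. Separating the first symbol gives
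$$V_\beta(z,A)=(1-\beta)W(I(A))+\beta\inf\sum_s\mu(s|z)\big(|w_s|+V_\beta(z\cdot s,B^{(s)})\big),\tag{6}$$
where the infimum is over disjoint tiles $I(w_sB^{(s)})\subseteq I(A)$ with $B^{(s)}$ branching.

Any prescribed shapes fit into one cell with $|w_s|=l_0:=k+\lceil\log_2|\mathcal S|\rceil$. Hence $V_\beta$ is finite, and we may restrict (6) to $\sum_s\mu(s|z)|w_s|\le l_0$. This leaves a finite set of choices that does not depend on $\beta$.

Choose a minimizer for each $(z,A)$. This defines a code-tuple with indices $(z,A)$, labels $A$, codewords $w_s$, and next indices $(z\cdot s,B^{(s)})$. Iterating (6) shows that the tile tree generated from $(z,A)$ has cost $V_\beta(z,A)$. By finiteness, the same code-tuple $F^\circ$ arises for a sequence of values $\beta\to1$. From now on, $\beta$ runs through this sequence.

For any generated tile tree, $W(T_x)=|f_i^*(x)|+O(1)$. Thus $(1-\beta)J_\beta$ tends to the long-run expected codeword length per symbol. Given $F\in\mathscr F_k$, make its labels branching by Lemma 2 (ii), and start it in its best recurrent class. Comparing costs shows that $F^\circ$ has long-run length at most $L(F)$ from some index $(z,A)$ in context $z$.

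That length is a convex combination of the averages of the recurrent classes of the chain on the indices $(z,A)$. Let $F'$ be the restriction of $F^\circ$ to the best of these classes. Then $F'$ is optimal, and it is irreducible when $r=0$.

Fix an index $(z,A)$ of $F'$ and the tile tree $(T_y)$ that it generates. By recurrence and Lemma 2 (i), some string $x$ returns to this index with an output $w$ of length at least $k$. Thus
$$T_x=I(wA),\qquad I(w)\subseteq T_\lambda.\tag{7}$$
It remains to show that $A$ is normal and that $P_{(z,A)}=A$.

**Step 2: $A$ is normal.** Suppose that $v$ is complementary in $A$, and put $u=wv$. Take a tree automorphism $\phi$ with $\phi((A_{v0})^{\mathrm c})=A_{v1}$, and extend it to infinite sequences by leaving the later bits unchanged. Let $\sigma$ exchange
$$u0\xi\ \longleftrightarrow\ u1\phi(\xi)\qquad\text{for }\xi\in I((A_{v0})^{\mathrm c}),$$
and fix all other points. Then $\sigma$ permutes the cylinders of depth $|w|+k$, preserves $\nu$, and satisfies $\sigma(T_x)\cap I(u)=I(u0)$. By (7), $\sigma(T_\lambda)=T_\lambda$.

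Call $\sigma$ *non-expanding* on a set if it does not shorten the longest common prefix of any two points of that set. It is non-expanding both on $T_x$ and on the complement of $T_x$. To see this, take two points in one of these two sets.

- If both lie in $I(u0)$, or both lie in $I(u1)$, they are moved by the same tree isomorphism.
- If one lies in each, their longest common prefix is $u$, and they stay in $I(u)$.
- If either lies outside $I(u)$, their longest common prefix is unchanged.

Suppose that $\sigma$ is non-expanding on a finite union of cylinders $Y$. Then no more cylinders of depth $j$ meet $\sigma(Y)$ than meet $Y$. Also, a cylinder contained in $Y$ is mapped into a cylinder of the same depth, and hence onto it. Therefore $m_j(\sigma(Y))\le m_j(Y)$. Since $m_j$ is invariant under complementation, this inequality also holds when $\sigma$ is non-expanding on the complement of $Y$.

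Each $T_y$ is contained in $T_x$, is disjoint from $T_x$, or contains $T_x$. In the first two cases $\sigma$ is non-expanding on $T_y$, and in the third it is non-expanding on the complement of $T_y$. Hence
$$m_j(\sigma(T_y))\le m_j(T_y)\qquad\text{for all $j$ and $y$.}\tag{8}$$
Moreover, $\sigma(T_y)\subseteq I(\mathrm{rt}(T_y))$. This follows from non-expansion in the first two cases, and from $\mathrm{rt}(T_y)\preceq u$ in the third.

Taking $j=|\mathrm{rt}(T_y)|+k$ in (8) now shows that $\sigma(T_y)$ is a tile. Summing (8) gives $W(\sigma(T_y))\le W(T_y)$. The inequality is strict for $y=x$, because $m_{|u|+1}$ drops by two. So $(\sigma(T_y))$ is a tile tree of smaller cost with the same top tile, a contradiction.

**Step 3: $P_{(z,A)}=A$.** Let $K=\bigcap_n\bigcup_{|y|=n}T_y$. This set is compact and meets every $T_y$. Each point of $K$ has arbitrarily long outputs as prefixes, so it suffices to prove $K=T_\lambda$.

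Suppose not. The subtree at $x$ is a copy of the whole tree, so $T_x$ contains a point outside $K$. Let $vc$, with $c\in\mathcal C$, be the shortest prefix of this point whose cylinder misses $K$. Since $I(w)$ meets $K$, we have $w\preceq v$. Also, $I(v\bar c)$ meets $K$, where $\bar c=1-c$.

Define $\kappa(v\xi)=v\bar c\,\xi$, and let $\kappa$ be the identity outside $I(v)$. Replace every $T_y$ by $\kappa^{-1}(T_y)$. This preserves inclusions and disjointness, and it preserves $T_\lambda$ by (7). The new sets are non-empty, since the image of $\kappa$ contains $K$. No $T_y$ lies in $I(vc)$, so there are three cases.

- If $T_y$ misses $I(v)$, it is unchanged.
- If $T_y\subseteq I(v\bar c)$, its root loses one bit, and $W$ drops by $1$.
- Otherwise $\mathrm{rt}(T_y)\preceq v$. The new set still lies in $I(\mathrm{rt}(T_y))$ and is a union of cylinders of depth $|\mathrm{rt}(T_y)|+k$, so it is a tile.

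Only finitely many $y$ fall in the third case. Since $I(v\bar c)$ meets $K$, some string $y_0$ and all its extensions fall in the second. The cost therefore changes by at most $C(1-\beta)-\beta^{|y_0|}\mu(y_0|z)$, with $C$ independent of $\beta$. This is negative for $\beta$ near $1$, a contradiction. ∎

### D. Proof of Lemma 4

(i) The bijection induces a surjection from $\{v\in\mathcal C^j:Y_v\ne\emptyset\}$ onto the corresponding set for $Y'$. A string with one preimage has the same weight as that preimage. A string with several preimages has weight at most $2$, while its preimages have total weight at least $2$. This proves (i). It also shows that, in the case of equality, every string $v'$ with several preimages has exactly two, and $Y'_{v'}$ is full.

(ii) Equality holds at every depth. Call two distinct strings of equal length *merged* if they have the same induced image. If two strings with longest common prefix $v$ are merged, then so are $v0$ and $v1$.

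Suppose that a merged pair exists, and choose merged $v0,v1$ with $|v|$ largest. Then no two strings below $v0$ are merged, and likewise below $v1$. Let $v'$ be the common image of $v0$ and $v1$. The elements of $Y$ below $v0$ and below $v1$ are mapped onto $v'Z$ and $v'Z'$, where $Z\sim Y_{v0}$ and $Z'\sim Y_{v1}$. Here we use that an isomorphism between rooted subtrees of the binary tree extends to an automorphism.

By the equality case of (i), $Z'=Z^{\mathrm c}$. So $v$ is complementary in $Y$, contrary to normality. Hence nothing is merged, and $Y'\sim Y$. ∎

### E. Proof of Lemma 5

We describe a sequence of splittings of one tile into two. Any such sequence can be completed to a test: repeatedly split each remaining tile that is not a cylinder, according to the bit after its root.

**Step 1: Forcing a cylinder.** Split $\mathcal C^\infty$ into one cell and its complement. In a realization, write $\nu(T_\lambda)=o\,2^{-j}$ with $o$ odd. The larger child has measure $o(2^k-1)2^{-j-k}$. The odd part of the measure of a tile is less than $2^k$, so $o=1$. By Lemma 1 (ii), $T_\lambda$ is a cylinder of depth $j$.

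The larger child fills more than half of $T_\lambda$. It therefore has the same root, and consists of $2^k-1$ cylinders of depth $j+k$. So the smaller child is a cylinder.

We place the rest of the test inside the cell. After deleting prefixes, it suffices to construct a test that works for realizations with $T_\lambda=\mathcal C^\infty$. If $B$ is full, there is nothing more to do, so assume that it is not.

**Step 2: Separating $B$ from its complement.** For $c\in\mathcal C$, let $U^c$ consist of the elements of $B^{\mathrm c}$ that begin with $c$. Split off $I(U^0)$ and then $I(U^1)$, skipping an empty set. The tile $I(B)$ remains. Since $B$ is branching, each tile that is split here has measure greater than $1/2$.

Suppose that a union of cells of measure greater than $1/2$ is split into two tiles. If one of them has root $\lambda$, then it is a union of cells, and so is the other. Otherwise they are the intersections with the two halves, which are again unions of cells. A realization therefore represents our three sets by a partition of $\mathcal C^k$ into sets $(U^0)'$, $(U^1)'$, $B'$ of the same respective sizes.

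**Step 3: Keeping cells together.** Apply the following construction to each non-empty $Y\in\{U^0,U^1,B\}$. Put $j_0=2$ if $Y=B$ and $|B|\le2^{k-1}$, and $j_0=1$ otherwise.

A *fork* is a string $v$ such that $Y_{v0}$ and $Y_{v1}$ are non-empty. Let $c(v)$ be the lexicographically first element of $Y$ with prefix $v1$. Then $v$ is the longest common prefix of $c(v)$ and its predecessor in $Y$, so distinct forks have distinct $c(v)$. The *pinned* strings are the elements of $Y$ and the forks of length at least $j_0$.

Process the forks and the elements of $Y$ from the top down, starting with the tile $I(Y)$. Let $R_v$ be the tile on arrival at $v$.

1. If $v$ is pinned, split off from $R_v$ one cylinder of depth $|v|+k$. When $v$ is a fork, take this cylinder inside the cell $I(c(v))$.
2. If $v$ is a fork, split the remaining tile into its parts in $I(v0)$ and $I(v1)$. Pass each part to the next fork or element below.

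Let $v$ be pinned. Then $R_v$ is $I(Y)\cap I(v)$ minus cylinders removed at shorter forks, so it is a union of cylinders of depth $|v|+k-1$. After the first operation, its measure is an odd multiple of $2^{-|v|-k}$. By Lemma 1 (ii), in every realization
$$\text{the tile $R'_v$ corresponding to $R_v$ lies in a cylinder of depth $|v|$.}\tag{9}$$
In particular, for $c\in Y$, the tile $R'_c$ lies in a single cell $I(\varphi(c))$, with $\varphi(c)\in Y'$.

We claim that $\varphi$ is injective. Each cell loses a piece to at most one fork $v$, and that piece is a fraction $2^{-|v|}$ of the cell. So every $R'_c$ occupies at least half of its cell. Two of them can share a cell only if $0$ and $1$ are both pinned forks and the two elements are $c(0)$ and $c(1)$. This requires $Y=B$ and $|B|>2^{k-1}$. But then $R'_0$ and $R'_1$ have total measure greater than $1/2$, so by (9) they lie in different halves. Since $R'_{c(0)}\subseteq R'_0$ and $R'_{c(1)}\subseteq R'_1$, the claim follows.

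Thus $\varphi:Y\to Y'$ is a bijection. It respects every depth $j\ge j_0$. Indeed, if distinct $c,c'\in Y$ agree in their first $j$ bits, then their longest common prefix is a pinned fork $v$ with $|v|\ge j$. Both $R'_c$ and $R'_{c'}$ lie in $R'_v$, and (9) applies.

**Step 4: Comparing weights.** The bijections for $U^0$ and $U^1$ combine into a bijection $B^{\mathrm c}\to(B')^{\mathrm c}$ that respects every depth.

We also have $g_j(B')\le g_j(B)$ for all $j$. This follows from Lemma 4 (i), except when $j=1$ and $|B|\le2^{k-1}$. In that case $g_1(B')\le2\le g_1(B)$, because $|B'|\le2^{k-1}$ and $B$ is branching.

By (3), $g_j((B')^{\mathrm c})\ge g_j(B^{\mathrm c})$ for all $j$. Since $B^{\mathrm c}$ is normal, Lemma 4 (ii) gives $(B')^{\mathrm c}\sim B^{\mathrm c}$. Hence $B'\sim B$. In particular, $B'$ is branching, so it is the shape of the tile $I(B')$ of the realization. ∎

### F. Proof of Lemma 6

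For $t\in\mathbb R$, define
$$\Phi_{\mathscr A}(t)=\min_{l\in\mathbb Z,\ B\in\mathscr A}\Big\{\psi\big(2^{t-l}\nu(I(B))\big)+e_{\mathscr A}(B)\Big\},\qquad\Gamma_{\mathscr A}=\theta\int_0^1\Phi_{\mathscr A}(t)\,dt.$$
The function $\Phi_{\mathscr A}$ has period $1$, and on $[0,1]$ it is the minimum of finitely many analytic functions. Its least value is $\min e_{\mathscr A}$. Since $e_{\mathscr A}\ge e_{\mathscr B}$ on $\mathscr A$, we have $\Phi_{\mathscr A}\ge\Phi_{\mathscr B}$. The hypothesis and continuity therefore give $\Gamma_{\mathscr A}>\Gamma_{\mathscr B}$.

For a large integer $M$, let the source $\mu$ have $N$ symbols with probabilities $p_1,\ldots,p_N$, and $M$ groups of *small* symbols. Group $j$ has $n_j$ symbols, each of probability $\theta/(Mn_j)=2^{-\alpha_j}$. Choose the integers $n_j$ successively so that
$$\alpha_1\ge M,\qquad\alpha_{j+1}\ge\alpha_j+M,\qquad\alpha_j\text{ is within $1/M$ of $j/M$ modulo }1.$$
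This is possible because $\log_2(n+1)-\log_2n\to0$. All $o(1)$ terms below refer to $M\to\infty$.

Consider a table with a branching label $A$, tiles $T_s$ of shapes $B^{(s)}$, and relative measures $q(s)$. Its first $N$ tiles form a partial packing, with parameters $q_0$ and $d$. Put $2^\gamma=\nu(I(A))q_0/\theta$. For $s$ in group $j$, put
$$y_s=\frac{\theta\,q(s)}{q_0\,\mu(s)}=2^{\alpha_j-\gamma}\nu(T_s).$$
Substituting $-\ln y=\psi(y)+1-y$ gives
$$D:=\sum_s\mu(s)\ln\frac{\mu(s)}{q(s)}=d+\sum_{s\text{ small}}\mu(s)\psi(y_s)+\Big(\theta-\sum_{s\text{ small}}\mu(s)y_s\Big).\tag{10}$$
The last term is non-negative, since the small tiles have total relative measure at most $q_0$.

*Lower bound.* If all labels belong to $\mathscr A$, then
$$D+\sum_s\mu(s)e_{\mathscr A}(B^{(s)})\overset{\text{(A)}}\ge e_{\mathscr A}(A)+\frac\theta M\sum_{j=1}^M\Phi_{\mathscr A}(\alpha_j-\gamma)\overset{\text{(B)}}=e_{\mathscr A}(A)+\Gamma_{\mathscr A}+o(1).$$
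Here (A) uses (5) and (10), and (B) holds uniformly in $\gamma$ by periodicity and continuity. The terms involving $e_{\mathscr A}$ cancel under a stationary distribution. So Lemma 3 gives $(L-H)\ln2\ge\Gamma_{\mathscr A}-o(1)$, uniformly over all such code-tuples.

*Upper bound.* Choose minimizers $(l,B)$ for $\Phi_{\mathscr B}$ that are piecewise constant on $[0,1)$, and extend them by shifting $l$. Let $y(t)=2^{t-l}\nu(I(B))$. This function is periodic, piecewise continuous, and bounded away from $0$ and $\infty$. On each piece, $\Phi'_{\mathscr B}(t)=(y(t)-1)\ln2$. Periodicity of $\Phi_{\mathscr B}$ therefore gives $\int_0^1y(t)\,dt=1$.

Fix $0<\delta<1$. For each $A\in\mathscr B$, choose a partial packing within $\delta$ of the infimum defining $e_{\mathscr B}(A)$. Let $(l_j,B^{[j]})$ be the minimizer at $t=\alpha_j-\gamma+\delta$. Assign to each symbol of group $j$ a tile with root length $l_j$ and shape $B^{[j]}$. Then $y_s=2^{-\delta}y(\alpha_j-\gamma+\delta)$. The small tiles thus require a fraction $2^{-\delta}+o(1)$ of the space left by the partial packing.

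These tiles can be placed group by group. Since $l_j=\alpha_j+O(1)$, for large $M$ the space still free before group $j$ is a union of cylinders of depth $l_j$. Its measure is bounded below by a positive constant independent of $M$. Group $j$ needs $n_j$ such cylinders, one for each tile, and their total measure is $O(1/M)$.

This defines a labelled code-tuple with index set $\mathscr B$. By (10), each of its tables satisfies
$$D+\sum_s\mu(s)e_{\mathscr B}(B^{(s)})\le e_{\mathscr B}(A)+\Gamma_{\mathscr B}+O(\delta)+o(1).$$
Hence $(L-H)\ln2\le\Gamma_{\mathscr B}+O(\delta)+o(1)$. For small $\delta$ and then large $M$, this code-tuple beats every code-tuple labelled by sets in $\mathscr A$. ∎

### G. Proof of Theorem 4

Eight classes suffice by Theorem 2. Conversely, take a list that is sufficient for all i.i.d. sources, and let $\mathscr A$ be the family of shapes of the non-empty sets in its classes. By Lemma 2 (ii), every i.i.d. source has an optimal code-tuple labelled by sets in $\mathscr A$. Each class in the list contributes at most one profile to $\mathscr A$. It therefore suffices to show that all eight profiles in (2) occur in $\mathscr A$.

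**1) The profiles $(4,4)$, $(3,4)$, $(2,4)$, $(1,4)$.** Consider an encoding step with output $w$, from a branching label $A$ to a branching label $B$. We claim that
$$4|w|\ge1+|B|-|A|.\tag{11}$$
If $w=\lambda$, then $B\subsetneq A$, and equality means that one element is deleted. If $|w|=1$, then $|B|\le2|A_w|$ and $|A|\ge|A_w|+1$, so the right-hand side is at most $|A_w|\le4$. Equality then means a *reset* from profile $(1,4)$ to $(4,4)$. If $|w|\ge2$, the inequality is strict.

At most six deletions can occur in a row. So any $14$ consecutive steps with equality contain two resets. Between two successive resets, the labels have profiles $(4,4),(3,4),(2,4),(1,4)$. If one of these is missing from $\mathscr A$, then (11) has slack at least $1$ at least once in every $14$ steps. Summing (11) gives $L\ge15/56$.

On the other hand, take the source $(1-\varepsilon,\varepsilon)$ and four nested labels with these profiles. Let the likely symbol move around the cycle. Let the other symbol output the three bits of the cell just removed and return to the full label. Then $L\le1/4+3\varepsilon<15/56$ for $\varepsilon=1/200$. So all four profiles occur.

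For each remaining profile, we assume that it is missing from $\mathscr A$ and obtain a contradiction from Lemma 6.

**2) The profiles $(1,1)$ and $(1,2)$.** Let $l$ be large, put $\varepsilon=2^{-l}$, and call a cylinder of depth $l$ a *box*. Choose $p$ as follows.

- For $(1,1)$, take $5\cdot2^{l-3}$ entries $\varepsilon$ and one extra entry $4\varepsilon/5$.
- For $(1,2)$, take $5\cdot2^{l-3}-1$ entries $\varepsilon$ and two extra entries $7\varepsilon/10$ and $6\varepsilon/5$.

Then $\theta=3/8+O(\varepsilon)$. Call the tiles for the entries $\varepsilon$ *blockers*.

Consider a partial packing of $A$ with $d=0$. Measures of tiles are dyadic rationals, so the extra entries force $|A|=5$. Then $I(A)$ has $5\cdot2^{l-3}$ boxes, and each blocker measures $5/8$ of a box. By Lemma 1 (i), each blocker lies in a box, and no two share one.

For $(1,1)$, every box of $I(A)$ has only $3/8$ of its measure free. The extra tile measures half a box, so its root is shorter than $l$. A root of length at most $l-2$ would make it a half-box, which does not fit. So its root has length $l-1$, and its shape has profile $(1,1)$.

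For $(1,2)$, exactly one box has no blocker. By Lemma 1 (i), the tile measuring $7/16$ of a box lies in a single box, which must be this one. The tile measuring $3/4$ of a box then fits in no box. By Lemma 1 (i), its root has length $l-1$, so its shape has profile $(1,2)$.

Thus every partial packing with shapes in $\mathscr A$ has some $q_s\ne p_s$. The ratios $q_s/p_s$ are powers of two times members of a fixed finite set, so this ratio is bounded away from $1$. By (4), $\min e_{\mathscr A}\ge c\varepsilon$, with $c>0$ independent of $l$.

With all shapes allowed, every $A\in\mathscr B$ has a partial packing with $d=O(\varepsilon)$. Give each blocker exactly $|A|/8$ of a box. Place at most one per box if $|A|\ge5$, one per half-box if $|A|\in\{3,4\}$, and one per quarter-box if $|A|=2$. Give each extra entry a free eighth of a box. It follows from (5) that $\max e_{\mathscr B}=O(\varepsilon)$.

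If $|A|=5$, the packings with $d=0$ described above exist, since a blocker can leave a quarter of its box free. All their blockers have shapes of size $5$. So $e_5:=\max_{|A|=5}e_{\mathscr B}(A)$ satisfies $e_5\le\frac58e_5+O(\varepsilon^2)$. Hence $\min e_{\mathscr B}=O(\varepsilon^2)<\min e_{\mathscr A}$ for large $l$.

**3) The profiles $(2,3)$ and $(3,3)$.** We use $p=(1/2,7/20)$ for $(2,3)$, and $p=(5/12,5/12)$ for $(3,3)$. For a branching set $A$, let $n=n(A)\in\{5,6,7,8\}$ be $|A|$ multiplied by a power of two. In every partial packing of $A$,
$$nq_s\in\{5,6,7,8\}\cdot2^{\mathbb Z}=\{\ldots,1.5,\ 1.75,\ 2,\ 2.5,\ 3,\ 3.5,\ 4,\ 5,\ldots\}\qquad(s=1,2).\tag{12}$$

Table II gives upper bounds on $e_{\mathscr B}$. In it, a profile stands for its normal class, and the two tiles of each row lie in different halves. The packings exist for the following reasons. A cylinder contains a tile of any shape with the same root. A half with three cells is itself a tile of shape $(2,4)$; it contains a cylinder of depth $2$, and a tile of shape $(2,3)$ with the same root.

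**Table II.** Partial packings and upper bounds $u$ on $e_{\mathscr B}$.

| $p$ | $A$ | $(nq_1,nq_2)$ | $B^{(1)},B^{(2)}$ | $d\le$ | $u(A)$ |
|---|---|---|---|---|---|
| $(1/2,7/20)$ | $(2,3)$ | $(2.5,1.75)$ | $(2,3),(3,4)$ | $0$ | $0.0007$ |
| | $(3,4)$ | $(3.5,2.5)$ | $(3,4),(2,3)$ | $0.00025$ | $0.001$ |
| $(5/12,5/12)$ | $(3,3)$ | $(2.5,2.5)$ | $(2,3),(2,3)$ | $0$ | $0.019$ |
| | $(2,3)$ | $(2,2)$ | $(4,4),(4,4)$ | $0.0037$ | $0.0225$ |
| | $(4,4)$ | $(3,3.5)$ | $(3,3),(3,4)$ | $0.0040$ | $0.0225$ |
| | $(3,4)$ | $(3,3)$ | $(2,4),(3,3)$ | $0.0023$ | $0.025$ |
| | $(2,4)$ | $(3,2)$ | $(3,3),(4,4)$ | $0.0171$ | $0.035$ |

Every row satisfies $d+p_1u(B^{(1)})+p_2u(B^{(2)})\le u(A)$. By the monotonicity and contraction of (5), $\min e_{\mathscr B}\le0.0007$ for the first $p$, and $\min e_{\mathscr B}\le0.019$ for the second.

For the lower bounds, Pinsker's inequality shows that $q_1$, $q_2$, and $q_1+q_2$ are within $\sqrt{d/2}$ of $p_1$, $p_2$, and $p_1+p_2$, respectively.

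*The profile $(2,3)$.* If $d<0.0002$, then (12) leaves only $(n;nq_1,nq_2)=(7;3.5,2.5)$ and $(5;2.5,1.75)$. The first has $d=0.35\ln0.98+0.15\ln1.05>0.0002$. In the second, $|A|=5$, and the tiles measure $2.5$ and $1.75$ cells. By Lemma 1 (i), each lies in a half, and they do not fit in the same half. So $A$ has profile $(2,3)$.

If this profile is missing from $\mathscr A$, then always $d\ge0.0002$. Hence $\min e_{\mathscr A}\ge0.0002/\theta>0.001>\min e_{\mathscr B}$.

*The profile $(3,3)$.* If $d<0.0072$, then Pinsker's inequality and (12) leave only the following candidates, up to the order of the two tiles. The values of $d$ are rounded to five decimals.

| $(n;nq_1,nq_2)$ | $(5;2,2)$ | $(6;2.5,2.5)$ | $(7;2.5,3)$ | $(7;3,3)$ | $(8;3,3.5)$ | $(8;3.5,3.5)$ |
|---|---|---|---|---|---|---|
| $d$ | $0.00363$ | $0$ | $0.01061$ | $0.00222$ | $0.00394$ | $0.00729$ |

Consider $(6;2.5,2.5)$. If $|A|=3$, the tiles measure $1.25$ cells each. By Lemma 1 (i), they lie in different cylinders of depth $2$ and so meet four cells, which is impossible. If $|A|=6$, they lie in different halves, and $A$ has profile $(3,3)$. So this candidate does not occur when $(3,3)$ is missing from $\mathscr A$.

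Put $v(A)=0.023$ if $n(A)=6$, and $v(A)=0.02$ otherwise. Every remaining partial packing satisfies $d+\frac5{12}\big(v(B^{(1)})+v(B^{(2)})\big)\ge v(A)$:

- If $d\ge0.0072$, the left-hand side is at least $0.0072+\frac56\cdot0.02>0.023$.
- For $(5;2,2)$ and $(8;3,3.5)$, it is at least $0.0036+\frac56\cdot0.02>0.02$.
- For $(7;3,3)$, both shapes have $n=6$, so it is at least $0.0022+\frac56\cdot0.023>0.02$.

By the monotonicity and contraction of (5), $\min e_{\mathscr A}\ge0.02>\min e_{\mathscr B}$. This completes the proof. ∎

### H. List of Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $A_v$, $A^{\mathrm c}$, $\sim$ | part below $v$, complement, equivalence | Section II |
| $I(\cdot)$, $\nu$, $\mathrm{rt}(T)$ | cylinder set, uniform measure, root | Section II-A |
| $P_i$, $A(i)$, $\mathscr F_k$ | first $k$ output bits, label, admissible code-tuples | Section II-B |
| $L(F)$, $H$ | average codeword length, entropy rate | Section II-C |
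| $S_j$, $t_k$ | Sylvester's sequence, number of normal branching classes | Section III-A |
| $g_j(Y)$ | total weight at depth $j$ | Section III-C |
| $d$, $e_{\mathscr A}$, $\mathscr B$ | divergence, solution of (5), all branching sets | Section III-D |
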